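# Static Gradient Coresets for Logistic Regression: A Sharp Threshold at Radius π

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCore lets a slow federated client train on $b$ weighted samples, and its guarantee assumes that they reproduce the client's gradient within $\epsilon$ at every model. This paper asks how small $\epsilon$ can be for binary logistic regression with features in the unit ball of $\mathbb R^d$ and models of norm at most $B$. Let $\alpha^*(B)$ be the best exponent in a worst-case bound $\epsilon\le \mathrm{poly}(d)\,b^{-\alpha}$, with constants depending on $B$. We prove that $\alpha^*(B)=1$ **if and only if $B\le\pi$**. The known $1/b$ rate from discrepancy theory therefore fails on every larger ball. The sampling exponent $1/2$ can still be beaten at every fixed radius. We find the leading term of $1-\alpha^*(B)$ as $B\downarrow\pi$, and show that $2.37/B\le\alpha^*(B)-1/2\le 2.80/B$ for large $B$. The lower bound also limits the training loss when clients select static coresets independently. The exact exponent above $\pi$ remains open.

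## 1 Introduction

In federated learning, a client with much data and a slow device can delay every round. FedCore, by Guo et al. [1], asks such a straggler to train on a coreset, a weighted subset whose size $b$ is set by the deadline. For smooth, strongly convex losses, Guo et al. bound the excess loss after $R$ rounds by $O(\epsilon)+O(1/R)$. Here $\epsilon$ is the largest gradient error of a coreset over the parameter space. For logistic regression and other convex models, they compute the coreset once, by k-medoids on the features.

**Motivations.** The deadline controls $b$, the guarantee depends on $\epsilon$, and the analysis does not relate the two. For logistic regression, two rates are known. Random sampling gives error of order $b^{-1/2}$ on any fixed ball [4]. Discrepancy theory gives $\sqrt d/b$ for loss values on the unit ball [3]. The second result uses the Taylor series of the loss, whose radius of convergence is $\pi$. Since the loss is analytic on the whole real line, one might expect a larger ball to cost only a larger constant. This raises two **questions**:

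- **(Q1)** Can any selection rule keep the rate $1/b$ on a ball of radius greater than $\pi$?
- **(Q2)** If not, how much better than sampling can a coreset be?

**Methods and Results.** The answer to the first question is no. Spherical harmonics turn the singularities of the loss at $\pm\mathrm i\pi$ into hard datasets of dimension $O(\log b)$ (**Q1**). For the upper bound, we replace the Taylor series by a Fourier integral and control each frequency with an argument from the theory of entanglement growth (**Q2**). For binary labels and features in the unit ball, and allowing factors polynomial in $d$, our **contributions** are:

1. We prove that the optimal exponent is $1$ for $B\le\pi$ and smaller than $1$ for $B>\pi$. The lower bound allows arbitrary real weights.
2. We prove that coresets with exponent above $1/2$ exist at every fixed radius. Our two bounds agree to leading order as $B\downarrow\pi$. For large $B$, they determine the gain over $1/2$ within a factor of $1.19$.
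3. We transfer both bounds, squared, to the excess loss of ridge-regularized training on independently selected static coresets. The lower bound uses a ridge parameter that depends only on $B$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the coreset bounds, Section 5 applies them to training, and Section 6 evaluates an example. Section 7 concludes, and Appendix A contains the proofs.

## 2 Related Works

**Coresets for Logistic Regression.** Existing constructions include: 1) *Clustering* [1, 2], which bounds the gradient error by a k-medoids cost; 2) *Sampling*, which gives dimension-free additive bounds for gradients [4], and relative bounds for the loss under a data condition or regularization [6, 7, 8]; and 3) *Discrepancy methods*, which repeatedly halve the data. Phillips and Tai [5] use halving for positive definite kernels. The closest work is by Karnin and Liberty [3], who obtain size $O(\sqrt d/\epsilon)$ for the logistic loss and the sigmoid on the unit ball. Their argument works at any radius below $\pi$. We show that no argument reaches this rate above $\pi$.

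**Lower Bounds and Tools.** Our proofs build on: 1) *Harmonic analysis*. Bourgain, Lindenstrauss and Milman [9] used spherical harmonics for lower bounds on zonoid approximation. Li, Wang and Woodruff [10] used spectral estimates in logarithmic dimension for subspace sketches. Dexter, Drineas and Khanna [11] prove space lower bounds for the logistic loss with unrestricted model norm. 2) *Entanglement rates*. Lemma A.1 adapts the antisymmetrization argument of Childs, Leung, Verstraete and Vidal [12]. Rate bounds for Rényi entropies appear in [13, 14]. To our knowledge, the threshold and the bounds on the exponent above it are new.

## 3 Preliminaries

### 3.1 Federated Learning Setup

Client $i$ holds $m^i$ samples with labels $\pm1$ and feature vectors of norm at most $1$. We multiply each feature vector by its label and call the result $x^i_j$. With $\ell(z)=\log(1+e^{-z})$ and $p^i=m^i/\sum_k m^k$, the objective is

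$$\mathcal L(w)=\sum_i p^i\mathcal L^i(w)+\frac\mu2\|w\|^2,\qquad \mathcal L^i(w)=\frac1{m^i}\sum_j\ell(\langle w,x^i_j\rangle).$$

Each sample loss is convex, $1$-Lipschitz and $\frac14$-smooth. In FedCore, a straggler with speed $c^i$, deadline $\tau$ and $E$ epochs per round keeps $b^i=\lfloor(c^i\tau-m^i)/(E-1)\rfloor$ samples.

### 3.2 Static Coresets

Fix one client and drop its index. A *coreset of size $b$* is a vector $\delta\in\mathbb R^m$ with at most $b$ nonzero entries. It is *proper* if its entries are nonnegative and sum to $m$, as in FedCore. Its loss error is

$$\Delta_\delta(w)=\frac1m\sum_{j=1}^m(1-\delta_j)\,\ell(\langle w,x_j\rangle).$$

On the ball of radius $B$, the best value that can be guaranteed in the hypothesis of [1, Theorem 5.1] is

$$\epsilon(b,d,B)=\sup_{m,\;x_1,\dots,x_m}\ \inf_{\delta\text{ proper, of size }b}\ \sup_{\|w\|\le B}\|\nabla\Delta_\delta(w)\|.$$

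We study the exponent

$$\alpha^*(B)=\sup\{\alpha:\ \text{for some }C,\ \ \epsilon(b,d,B)\le Cd^{C}b^{-\alpha}\text{ for all }b,d\ge1\}.$$

## 4 Coreset Bounds

### 4.1 Overview

**Theorem 4.1.** *In the setting of Section 3:*

1. *If $0<B\le\pi$, then $\alpha^*(B)=1$.*
2. *If $B>\pi$, then $\frac12+\frac{\pi}{2B}\le\alpha^*(B)<1$.*
3. *As $\beta=1-\pi/B\downarrow0$, we have $1-\alpha^*(B)=(1+o(1))\,\beta/\log(1/\beta)$.*
4. *For all sufficiently large $B$, we have $2.37/B\le\alpha^*(B)-\frac12\le2.80/B$.*

The theorem follows from an upper and a lower bound, governed respectively by

$$\kappa(\alpha)=\sup_{0<s<1}\frac{s^{1-\alpha}-s^{\alpha}}{1+s},\qquad \omega(\alpha)=\sup_{0<s<1}\frac{1-s^{2\alpha}-(1-s)^{2\alpha}}{2s^{\alpha}}. \tag{1}$$

Both functions equal $0$ at $\alpha=\frac12$ and $1$ at $\alpha=1$. Substituting $s=e^{-2t}$ gives

$$\kappa(\alpha)=\sup_{t>0}\frac{\sinh((2\alpha-1)t)}{\cosh t}. \tag{2}$$

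### 4.2 Upper Bounding the Gradient Error

**Theorem 4.2.** *Let $B\ge\pi$ and $\alpha\in[\frac12,1]$ satisfy $\kappa(\alpha)\le\pi/B$. Then, for an absolute constant $C$ and all $b,d\ge1$,*

$$\epsilon(b,d,B)\le C\sqrt d\,\log^{3/2}(Bb)\,b^{-\alpha}.$$

The construction starts from the classical identity

$$\ell'(z)=-\frac12+\frac12\tanh\frac z2=-\frac12+\int_0^\infty\frac{\sin\xi z}{\sinh\pi\xi}\,d\xi. \tag{3}$$

On $n$ samples, frequency $\xi$ has factorization norm at most $n^{1-\alpha}e^{\kappa(\alpha)B\xi}$. Its coefficient in (3) decays like $e^{-\pi\xi}$, which offsets this growth when $\kappa(\alpha)B\le\pi$. Since $\Delta_\delta(0)=0$ for proper coresets, the same coresets approximate loss values with one more factor of $B$.

### 4.3 Datasets Without Accurate Coresets

**Theorem 4.3.** *Let $B>0$ and $\alpha>\frac12$ satisfy $\omega(\alpha)>\pi/B$. For every sufficiently large $b$, there is a dataset of $2b$ unit vectors in dimension $O_{\alpha,B}(\log b)$ on which every coreset $\delta$ of size $b$, proper or not, satisfies*

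$$\mathbb E_v\|\nabla\Delta_\delta(Bv)\|^2\ge b^{-2\alpha}\qquad\text{and}\qquad\operatorname{Var}_v\Delta_\delta(Bv)\ge b^{-2\alpha}.$$

*Here $v$ is uniform on the unit sphere.*

Thus the error appears in mean square over models of norm $B$, even when the straggler keeps half of its data.

### 4.4 Discussion of Scope

Three restrictions matter. a) The dimension of the hard datasets grows with $b$, so Theorem 4.3 does not exclude faster rates with constants exponential in $d$. b) It concerns one coreset used on the whole ball. It does not cover coresets rebuilt around the current model. c) Theorem 4.2 is an existence result, and we make no claim about construction time.

## 5 Error Floor Analysis

A coreset only needs to be accurate at the global optimum, so uniform accuracy may look like an unnecessary demand. However, that optimum depends on data the straggler cannot see.

Let $w_*$ minimize $\mathcal L$ over $\mathbb R^d$. Let $\widetilde w$ minimize the objective $\widetilde{\mathcal L}$ obtained by replacing each straggler's loss with its coreset loss.

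**Theorem 5.1.**

*(a) Let $B,\alpha$ be as in Theorem 4.2 and let $\mu>0$. Each straggler can choose a proper coreset from its own data so that, whenever $\|w_*\|\le B$,*

$$\mathcal L(\widetilde w)-\mathcal L(w_*)\le\frac{\mu+1/4}{2\mu^2}\Big(C\sqrt d\sum_{\text{stragglers }i}p^i\log^{3/2}(Bb^i)\,(b^i)^{-\alpha}\Big)^2.$$

*(b) Let $B,\alpha$ be as in Theorem 4.3. There are $\mu,c>0$, depending only on $B$, such that the following holds for all sufficiently large $b$. There is a random two-client instance in dimension $O_{\alpha,B}(\log b)$, with $\|w_*\|=B$ and one straggler whose data are fixed. If the straggler chooses a proper coreset of size $b$, possibly at random but independently of the other client's data, then*

$$\mathbb E\big[\mathcal L(\widetilde w)-\mathcal L(w_*)\big]\ge c\,b^{-2\alpha}.$$

Up to polynomial factors in $d$ and logarithms in $b$, static distributed coresets can therefore guarantee an error floor of $b^{-2}$ for every fixed $\mu>0$ exactly when $B\le\pi$. Giving weight $1/E$ to the full data, to model FedCore's first epoch, multiplies $\Delta_\delta$ by $1-1/E$. For $E\ge2$ this changes only the constants.

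## 6 Evaluation of the Bounds

Take $B=2\pi$. For $\alpha=5/6$, put $z=\sinh(t/3)$ in (2). The ratio becomes $2z/(1+4z^2)\le\frac12$, so $\kappa(5/6)\le\pi/B$. Taking $s=0.12$ in (1) gives $\omega(0.85)>0.509>\pi/B$. Hence

$$5/6\le\alpha^*(2\pi)\le0.85.$$

At radius $\pi$, size $\widetilde O(\sqrt d/\epsilon)$ suffices. At radius $2\pi$, size $\widetilde O((\sqrt d/\epsilon)^{1.2})$ suffices, while size $\epsilon^{-1.17}$ is necessary for small $\epsilon$ in dimension $O(\log(1/\epsilon))$.

## 7 Concluding Remarks

For binary logistic regression on bounded features, the best accuracy available to FedCore's static coresets changes its exponent at radius $\pi$. As the radius grows, the advantage over sampling shrinks to $\Theta(1/B)$ in the exponent. Open problems include closing the gap between $\kappa$ and $\omega$, constructing the coresets efficiently, and treating more than two classes.

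## Appendix A: Proofs

### A.1 Notations

For a matrix, $\|\cdot\|_q$ is the $\ell_q$ norm of its singular values, and $\|\cdot\|_{\rm op}$ is the largest singular value. We write $D_u$ for the diagonal matrix with diagonal $u$. The factorization norm $\gamma_2(A)$ of a real matrix is the least value of $\max_j\|f_j\|\cdot\max_l\|g_l\|$ over representations $A_{jl}=\langle f_j,g_l\rangle$. It is a norm, and tensoring representations shows that it is submultiplicative under entrywise products. Logarithms are natural.

### A.2 Results Used from the Literature

**(F1) Duality** [15]. We have $\gamma_2(A)=\max\|D_uAD_v\|_1$, where the maximum is over real unit vectors $u,v$.

**(F2) Discrepancy** [16, 17]. For every real $n\times M$ matrix $A$, some $\chi\in\{\pm1\}^n$ satisfies $\max_l|\sum_j\chi_jA_{jl}|=O(\gamma_2(A)\sqrt{\log 2M})$.

**(F3) Differentiation** [18]. For $q>1$, the map $Z\mapsto\|Z\|_q^q$ is differentiable on complex square matrices. If $Z=U\Sigma V^*$ is a singular value decomposition, its derivative in direction $H$ is $q\operatorname{Re}\operatorname{tr}(\Sigma^{q-1}U^*HV)$.

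**(F4) Restricted invertibility** (Bourgain and Tzafriri, in the form of [19]). A matrix $\Psi$ with $M$ unit columns has $\lfloor M/(4\|\Psi\|_{\rm op}^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\frac14$.

**(F5) Spherical harmonics** [20, Chapter 9]. Let $d=2\nu+2$ with $\nu\ge1$, and let $v$ be uniform on $S^{d-1}$. The harmonics of degree $k$ have an orthonormal basis $Y_1,\dots,Y_N$, where $N\ge\binom{k+2\nu}{k}$ and $\sum_rY_r^2\equiv N$. For continuous $\varphi$ there is a number $\lambda_k(\varphi)$ such that

$$\mathbb E_v[\varphi(\langle x,v\rangle)Y_r(v)]=\lambda_k(\varphi)Y_r(x)\qquad(x\in S^{d-1}).$$

It vanishes on polynomials of degree below $k$. For $\varphi(t)=e^{\mathrm i\xi t}$ with $\xi>0$, it equals $\mathrm i^k\Gamma(\nu+1)(2/\xi)^\nu J_{k+\nu}(\xi)$, where $J$ is the Bessel function.

**(F6) Laplace transform** [21, §13.2]. For $n,t>0$,

$$\int_0^\infty e^{-t\xi}J_n(\xi)\frac{d\xi}\xi=\frac{\rho(t)^n}{n},\qquad\text{where }\rho(t)=\sqrt{1+t^2}-t.$$

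### A.3 Proofs of Main Results

We use four lemmas, proved in Section A.4. The first two give the upper bound and the last two give the lower bound.

**Lemma A.1.** *Let $x_1,\dots,x_n,w_1,\dots,w_M$ lie in the unit ball of $\mathbb R^d$. Let $u\in\mathbb R^n$ and $v\in\mathbb R^M$ be unit vectors, and put $T(\xi)_{jl}=u_je^{\mathrm i\xi\langle x_j,w_l\rangle}v_l$. Then for $\alpha\in[\frac12,1]$ and real $\xi$,*

$$\|T(\xi)\|_{1/\alpha}\le e^{\kappa(\alpha)|\xi|}.$$

**Lemma A.2.** *Let $B,\alpha$ be as in Theorem 4.2. Any $n\ge2$ points of the unit ball admit signs $\chi_j$ with*

$$\Big|\sum_j\chi_j\Big|\le Q_n,\qquad\sup_{\|w\|\le B}\Big\|\sum_j\chi_j\ell'(\langle w,x_j\rangle)x_j\Big\|\le Q_n,$$

*where $Q_n=C_0\sqrt d\,n^{1-\alpha}\log^{3/2}(Bn)$ and $C_0$ is an absolute constant.*

In the next two lemmas, $\nu\ge1$ is an integer, $d=2\nu+2$, $k\ge2$ is even, and $\lambda=\lambda_k(t\mapsto\ell(Bt))$.

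**Lemma A.3.** *Put $y=\pi/B$. If $0<u<1$ and $1-u^2-2uy>0$, then*

$$|\lambda|\ge\frac2{k+\nu}\,u^k(1-u^2-2uy)^\nu.$$

**Lemma A.4.** *If $\binom{k+2\nu}k\ge16b$, there are $x_1,\dots,x_{2b}\in S^{d-1}$ such that, for all $a\in\mathbb R^{2b}$,*

$$\operatorname{Var}_v\Big(\sum_ja_j\ell(B\langle v,x_j\rangle)\Big)\ge4b\lambda^2\|a\|^2.$$

**Proof of Theorem 4.2.** Choose $n_0=2^rb\ge mb$. Form a multiset of size $n_0$ containing each sample $\lfloor n_0/m\rfloor$ or $\lceil n_0/m\rceil$ times. This changes the mean gradient by at most $m/n_0\le1/b$ at every $w$.

Given a multiset of even size $n$, take the signs from Lemma A.2. Flipping at most $Q_n/2$ of them makes their sum zero. The signed gradient sum then has norm at most $2Q_n$ on the ball. Keeping the positive half therefore changes the mean gradient by at most $2Q_n/n$.

Repeat until $b$ elements remain, and give each weight $m/b$. Merging repeated elements gives a proper coreset. Its error is at most

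$$\frac1b+2C_0\sqrt d\sum_{j\ge1}(2^jb)^{-\alpha}\log^{3/2}(2^jBb)\le C\sqrt d\,b^{-\alpha}\log^{3/2}(Bb),$$

because $\frac12\le\alpha\le1$ and $\log(Bb)\ge1$. $\square$

**Proof of Theorem 4.3.** Put $y=\pi/B$. Since $\omega(\alpha)>y$, some $s\in(0,1)$ satisfies

$$\theta:=\frac{1-s^{2\alpha}-2ys^\alpha}{(1-s)^{2\alpha}}>1.$$

For each $\nu$, set $k=2\lceil\nu s/(1-s)\rceil$. Define $H=\frac{2s}{1-s}\log\frac1s+2\log\frac1{1-s}$. By direct substitution and Stirling's formula,

$$s^k(1-s)^{2\nu}=e^{-H\nu+O(1)},\qquad\binom{k+2\nu}k=e^{H\nu+o(\nu)}.$$

Given $b$, take the least $\nu$ for which the binomial coefficient is at least $16b$. Then $\log b=H\nu+o(\nu)$, so $d=O(\log b)$. Lemma A.3 with $u=s^\alpha$ gives

$$|\lambda|\ge\frac{2\theta^\nu}{k+\nu}\big(s^k(1-s)^{2\nu}\big)^\alpha=\theta^\nu e^{o(\nu)}b^{-\alpha}\ge\max\{1,B\}\,b^{-\alpha}$$

for all large $b$.

Use the dataset of Lemma A.4. For a coreset $\delta$ of size $b$, at least $b$ of the numbers $a_j=(1-\delta_j)/(2b)$ equal $1/(2b)$. Thus $\|a\|^2\ge1/(4b)$, and $\operatorname{Var}_v\Delta_\delta(Bv)\ge\lambda^2$. The Poincaré inequality on the sphere gives

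$$\operatorname{Var}_v\Delta_\delta(Bv)\le\frac{B^2}{d-1}\,\mathbb E_v\|\nabla\Delta_\delta(Bv)\|^2.$$

Both claims follow. $\square$

**Proof of Theorem 4.1.** Powers of $\log b$ do not affect the exponent. Hence the hypotheses of Theorem 4.2 imply $\alpha^*(B)\ge\alpha$, and those of Theorem 4.3 imply $\alpha^*(B)\le\alpha$.

*Part 1.* Since $\kappa(1)=1$, we have $\alpha^*(\pi)\ge1$. The same then holds on smaller balls. For $\alpha>1$, letting $s\to0$ in (1) gives $\omega(\alpha)=\infty$. So $\alpha^*(B)\le1$ for every $B>0$.

*Part 2.* Convexity gives $\sinh(\zeta t)\le\zeta\sinh t$ for $\zeta\in[0,1]$. By (2), $\kappa(\alpha)\le2\alpha-1$, which proves the first inequality. For the second, take $\alpha=1-h$ and $s=h$ in (1). As $h\downarrow0$,

$$\omega(1-h)\ge h^h(1-O(h))=1-(1+o(1))\,h\log(1/h). \tag{4}$$

This exceeds $\pi/B$ for small $h$.

*Part 3.* The ratio defining $\kappa(1-h)$ is at most $s^h-s$. Put $s_0=h\log(1/h)$. Then $s^h-s\le s_0^h$ for $s\le s_0$, and $s^h-s\le1-s_0$ for $s\ge s_0$. Therefore

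$$\kappa(1-h)\le1-(1-o(1))\,h\log(1/h). \tag{5}$$

Fix $\zeta\in(0,1)$ and set $h_\pm=(1\pm\zeta)\beta/\log(1/\beta)$. Then $h_\pm\log(1/h_\pm)=(1\pm\zeta+o(1))\beta$. For small $\beta$, (4) and (5) give

$$\kappa(1-h_+)\le1-\beta<\omega(1-h_-).$$

Thus $h_-\le1-\alpha^*(B)\le h_+$. Since $\zeta$ is arbitrary, the claim follows.

*Part 4.* As $h\downarrow0$, the function $\sinh(2ht)/(2h\cosh t)$ converges uniformly to $t/\cosh t$, whose maximum is $0.66274\ldots$. By (2), $\kappa(\frac12+h)\le1.3255h$ for small $h$.

Taking $s=\frac14$ in (1) gives $\omega(\alpha)\ge\frac12\big(4^\alpha-4^{-\alpha}-(9/4)^\alpha\big)$. At $\alpha=\frac12$ this expression vanishes and has derivative $1.12467\ldots$. So $\omega(\frac12+h)\ge1.124h$ for small $h$. The claim follows from $1.3255\cdot2.37<\pi<1.124\cdot2.80$. $\square$

**Proof of Theorem 5.1.** (a) Use the coresets of Theorem 4.2, with errors $\epsilon^i$. Since $\nabla\mathcal L(w_*)=0$, we have $\|\nabla\widetilde{\mathcal L}(w_*)\|\le\sum_ip^i\epsilon^i$. Strong convexity of $\widetilde{\mathcal L}$ gives $\|\widetilde w-w_*\|\le\sum_ip^i\epsilon^i/\mu$. The claim follows because $\mathcal L$ is $(\mu+\frac14)$-smooth.

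(b) Give the straggler, client 1, the dataset of Theorem 4.3. Set $p=1/\lceil4(1+e^B)\rceil$ and $\mu=p/B$, and draw $v$ uniformly from the sphere. The vector $g=p\nabla\mathcal L^1(Bv)+\mu Bv$ has norm at most $2p$. We claim that some $z$ in the unit ball solves

$$\frac{(1-p)\,z}{1+e^{B\langle v,z\rangle}}=g.$$

If $g=0$, take $z=0$. Otherwise, move $z$ from $0$ to $g/\|g\|$ along the segment. The left side stays parallel to $g$, and its norm varies continuously from $0$ to at least $4p(1-p)\ge2p$. Take the first solution.

Give client 2 exactly $2b(1/p-1)$ copies of $z$. Then $p^1=p$ and $\nabla\mathcal L(Bv)=0$, so $w_*=Bv$. Moreover, $\nabla\widetilde{\mathcal L}(w_*)=-p\nabla\Delta_\delta(Bv)$. Since $\delta$ is proper, $\widetilde{\mathcal L}$ is $(\mu+\frac14)$-smooth. Hence

$$\mathcal L(\widetilde w)-\mathcal L(w_*)\ge\frac\mu2\|\widetilde w-w_*\|^2\ge\frac{\mu p^2}{2(\mu+1/4)^2}\|\nabla\Delta_\delta(Bv)\|^2.$$

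The selection rule sees only fixed data and its own randomness, so $\delta$ is independent of $v$. Condition on $\delta$ and apply Theorem 4.3. $\square$

### A.4 Proofs of Lemmas

**Proof of Lemma A.1.** By complex conjugation we may assume $\xi\ge0$. By adding points of weight zero we may assume $n=M$. First let $q=1/\alpha>1$.

Let $X_r$ and $W_r$ be the diagonal matrices of the $r$-th coordinates of the $x_j$ and the $w_l$. Then

$$T'=\mathrm i\sum_rX_rTW_r,\qquad\sum_rX_r^2\preceq I,\qquad\sum_rW_r^2\preceq I.$$

Fix $\xi$ and write $T=U\Sigma V^*$, with singular values $\sigma_j$. The matrices $F^{(r)}=U^*X_rU$ and $G^{(r)}=V^*W_rV$ are Hermitian. By (F3),

$$\frac d{d\xi}\|T\|_q^q=q\sum_{j,l}\sigma_j^{q-1}\sigma_l\,c_{jl},\qquad c_{jl}=\operatorname{Re}\Big(\mathrm i\sum_rF^{(r)}_{jl}G^{(r)}_{lj}\Big).$$

Exchanging $j$ and $l$ conjugates the inner sum, so $c_{lj}=-c_{jl}$. By the Cauchy–Schwarz inequality,

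$$\sum_l|c_{jl}|\le\Big(\sum_r(F^{(r)})^2\Big)_{jj}^{1/2}\Big(\sum_r(G^{(r)})^2\Big)_{jj}^{1/2}\le1.$$

If $\sigma_j>\sigma_l>0$, taking $s=(\sigma_l/\sigma_j)^q$ in (1) gives

$$|\sigma_j^{q-1}\sigma_l-\sigma_l^{q-1}\sigma_j|\le\kappa(\alpha)(\sigma_j^q+\sigma_l^q).$$

This inequality is symmetric, and it is trivial when the values are equal or one is zero. Combining these facts,

$$\frac d{d\xi}\|T\|_q^q=\frac q2\sum_{j,l}(\sigma_j^{q-1}\sigma_l-\sigma_l^{q-1}\sigma_j)c_{jl}\le\frac{q\kappa(\alpha)}2\sum_{j,l}(\sigma_j^q+\sigma_l^q)|c_{jl}|\le q\kappa(\alpha)\|T\|_q^q.$$

Since $T(0)=uv^\top$ has norm $1$, integration proves the lemma for $\alpha<1$. The case $\alpha=1$ follows by letting $\alpha\uparrow1$, because $\kappa(\alpha)\le1=\kappa(1)$. $\square$

**Proof of Lemma A.2.** Take a $\frac1n$-net of the ball of radius $B$, contained in the ball, with at most $(3Bn)^d$ points. Let $S_\xi$ have entries $\sin(\xi\langle w,x_j\rangle)$, with rows indexed by $j$ and columns by the net points $w$. We claim

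$$\gamma_2(S_\xi)\le\sqrt n\min\{1,B\xi\},\qquad\gamma_2(S_\xi)\le n^{1-\alpha}e^{\pi\xi}. \tag{6}$$

Both bounds use (F1) and the fact that the rank is at most $n$. The first follows from $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ and the bound $\min\{1,B\xi\}$ on the entries. For the second, apply Lemma A.1 to the points $w/B$. We have $D_uS_\xi D_v=(T(B\xi)-T(-B\xi))/(2\mathrm i)$, and Hölder's inequality gives

$$\|T(\pm B\xi)\|_1\le n^{1-\alpha}\|T(\pm B\xi)\|_{1/\alpha}\le n^{1-\alpha}e^{\kappa(\alpha)B\xi}\le n^{1-\alpha}e^{\pi\xi}.$$

By (3) and (6), the matrix with entries $\ell'(\langle w,x_j\rangle)$ has $\gamma_2$ norm at most

$$\frac12+\int_0^{1/(Bn)}\frac{\sqrt nB\xi}{\sinh\pi\xi}\,d\xi+n^{1-\alpha}\int_{1/(Bn)}^{\log n}\frac{e^{\pi\xi}}{\sinh\pi\xi}\,d\xi+\int_{\log n}^\infty\frac{\sqrt n}{\sinh\pi\xi}\,d\xi.$$

The first and last integrals are $O(1)$. The middle integrand is at most $2+1/(\pi\xi)$. The total is therefore $O(n^{1-\alpha}\log(Bn))$.

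Next take a $\frac12$-net of the unit sphere with at most $5^d$ points $z$. Form the matrix $A$ with columns indexed by pairs $(w,z)$ and entries $\ell'(\langle w,x_j\rangle)\langle x_j,z\rangle$, and append a column of ones. Submultiplicativity and the triangle inequality give $\gamma_2(A)=O(n^{1-\alpha}\log(Bn))$.

By (F2), some signs make every signed column sum $O(\sqrt d\,n^{1-\alpha}\log^{3/2}(Bn))$. Passing from the net of directions to the Euclidean norm costs a factor of $2$. The signed gradient sum is $\frac n4$-Lipschitz in $w$, so passing to the whole ball adds at most $\frac14$. $\square$

**Proof of Lemma A.3.** Integrating (3) and rescaling $\xi$ gives

$$\ell(Bt)=\log2-\frac{Bt}2+\int_0^\infty\frac{1-\cos\xi t}{\xi\sinh y\xi}\,d\xi.$$

Since $k\ge2$ is even, (F5) yields

$$\lambda=-\mathrm i^k\,2^\nu\,\Gamma(\nu+1)\int_0^\infty\frac{J_{k+\nu}(\xi)}{\xi^{\nu+1}\sinh y\xi}\,d\xi.$$

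This integral converges absolutely, since its integrand is $O(\xi^{k-2})$ at zero and decays exponentially. We may therefore insert

$$\frac1{\sinh y\xi}=2\sum_{j\ge0}e^{-(2j+1)y\xi},\qquad\xi^{-\nu}=\frac1{\Gamma(\nu)}\int_0^\infty r^{\nu-1}e^{-r\xi}\,dr,$$

and integrate in $\xi$ first. By (F6),

$$|\lambda|=\frac{2^{\nu+1}\nu}{k+\nu}\sum_{j\ge0}\int_0^\infty r^{\nu-1}\rho\big((2j+1)y+r\big)^{k+\nu}\,dr.$$

Every term is positive. Keep only $j=0$ and $r\le r_0:=(1-u^2)/(2u)-y$. The function $\rho$ is decreasing and $\rho(y+r_0)=u$. Thus

$$|\lambda|\ge\frac2{k+\nu}(2r_0)^\nu u^{k+\nu}=\frac2{k+\nu}\,u^k(1-u^2-2uy)^\nu.\qquad\square$$

**Proof of Lemma A.4.** Put $\Phi(x)=N^{-1/2}(Y_1(x),\dots,Y_N(x))$. By (F5), this is a unit vector, $\mathbb E_v\Phi(v)\Phi(v)^\top=I/N$, and $N\ge16b$.

By the law of large numbers, for some large $M$ there are $M$ points on the sphere whose images under $\Phi$ form a matrix $\Psi$ with $\|\Psi\|_{\rm op}^2\le2M/N$. Since $\lfloor N/8\rfloor\ge2b$, (F4) supplies points $x_1,\dots,x_{2b}$ such that

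$$\Big\|\sum_ja_j\Phi(x_j)\Big\|^2\ge\frac{\|a\|^2}4\qquad\text{for all }a\in\mathbb R^{2b}.$$

By (F5), the function $v\mapsto\sum_ja_j\ell(B\langle v,x_j\rangle)$ has coefficient $\lambda\sum_ja_jY_r(x_j)$ on $Y_r$. The $Y_r$ are orthogonal to constants. By Bessel's inequality, the variance of this function is at least

$$\lambda^2N\Big\|\sum_ja_j\Phi(x_j)\Big\|^2\ge4b\lambda^2\|a\|^2.\qquad\square$$
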